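# A short convergence proof for projected iterated Tikhonov in general form

Claude

*Autonomous unpublished manuscript*

**Abstract** Buccini, Gazzola, Onisk, Pasha, and Reichel proved two convergence theorems for their projected iterated Tikhonov method, one for exact data and one for vanishing noise. Both concern a fixed, consistent reduced system with a nonsingular reduced regularization matrix. This paper derives both theorems from two elementary facts: the parameter rule prescribes the norm of each residual, and the error is a fixed matrix times the residual for the noise-free data. The proof needs no generalized singular value decomposition, no monotonicity of the error, no Cauchy sequence argument, and no bound on the regularization parameters. It also identifies the limit and gives rates of convergence. The argument uses that the reduced problem is finite-dimensional.

**Keywords** Inverse problems · Iterated Tikhonov regularization · Krylov subspaces · Discrepancy principle

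## 1 Introduction

Our starting point is the least-squares problem

$$\min_{\mathbf{x}\in\mathbb{R}^n}\|\mathbf{A}\mathbf{x}-\mathbf{b}\|^2, \tag{1}$$

with a large, ill-conditioned matrix $\mathbf{A}\in\mathbb{R}^{m\times n}$ and $\mathbf{b}\in\operatorname{range}(\mathbf{A})$. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\mathbf{A}^\dagger$ for the Moore–Penrose pseudoinverse. The task is to approximate $\mathbf{x}^\dagger=\mathbf{A}^\dagger\mathbf{b}$ from a measurement $\mathbf{b}^\delta$ with

$$\|\mathbf{b}^\delta-\mathbf{b}\|\le\delta. \tag{2}$$

Given a regularization matrix $\mathbf{L}$ and parameters $\mu_k>0$, iterated Tikhonov regularization computes

$$\mathbf{x}^{(k+1)}=\mathbf{x}^{(k)}+(\mathbf{A}^T\mathbf{A}+\mu_k\mathbf{L}^T\mathbf{L})^{-1}\mathbf{A}^T(\mathbf{b}^\delta-\mathbf{A}\mathbf{x}^{(k)}),\qquad k=0,1,\dots. \tag{3}$$

Its classical convergence theory rests on the condition $\sum_k\mu_k^{-1}=\infty$; see [1, 2] for $\mathbf{L}=\mathbf{I}$ and [3] for general $\mathbf{L}$. Hanke [4] and Donatelli and Hanke [5] chose $\mu_k$ adaptively, by requiring each step to reduce a model of the residual by a given factor. Buccini, Onisk, and Reichel [6] combined this rule with the Arnoldi process. The Projected Iterated Tikhonov (PIT) method of Buccini, Gazzola, Onisk, Pasha, and Reichel [7] also admits Golub–Kahan bidiagonalization and $\mathbf{L}\ne\mathbf{I}$. Filter factors for a variant of PIT are derived in [8].

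The main result of [7] has two parts. For exact data, the PIT iterates converge to a solution of the reduced system [7, Theorem 4]. For noisy data, the iterate selected by the discrepancy principle converges to such a solution as $\delta\to0$ [7, Theorem 5]. The analysis follows [5]. A generalized singular value decomposition (GSVD) yields a monotonicity inequality for the error, this inequality is summed, and the tails of the resulting series show that the iterates form a Cauchy sequence. For the passage to noisy data, the reader is referred to a further argument in [4].

The shortest earlier argument known to us is due to Boiger, Leitão, and Svaiter [9]. It is set in Hilbert space and, after a change of variables, covers PIT with exact data. They observe that the residuals decay geometrically, and they use this to bound the stopping index [9, Proposition 3.1 and Corollary 3.2]. To obtain convergence of the iterates, however, they prove a lower bound for $\mu_k^{-1}$ and then invoke the convergence theorem of Brill and Schock [1]; see [9, Lemma 2.4, Corollary 2.5, and Theorem 3.5].

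The purpose of this paper is to show that, for PIT, the decay of the residuals suffices for both theorems. For a consistent reduced system $\mathbf{B}\mathbf{y}=\widetilde{\mathbf{b}}$ and a nonsingular reduced regularization matrix, every iterate satisfies

$$\mathbf{y}^{(k)}-\mathbf{y}^*=\mathbf{G}\,(\mathbf{B}\mathbf{y}^{(k)}-\widetilde{\mathbf{b}}),$$

where the solution $\mathbf{y}^*$ and the matrix $\mathbf{G}$ are independent of $k$, of the noise, and of the $\mu_k$. Each theorem follows by taking norms.

The ingredients are known. The residual estimate is of the type used in [9], and $\mathbf{G}$ is a weighted pseudoinverse as studied by Eldén [10]. The intermediate value argument for the discrepancy equation is standard, as is the fact that corrections lie in the range of the adjoint; see, e.g., [11]. Stability estimates are also a familiar source of convergence rates; see [12] for a nonlinear instance with the rule of [4]. Our contribution is the observation that these facts alone prove the theorems of [7].

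Section 2 recalls the PIT method, and Section 3 contains the proof. Section 4 works out an example, and Section 5 concludes.

## 2 Projection methods and the PIT method

Carrying out $p$ steps of the Golub–Kahan process, or of the Arnoldi process when $m=n$, with initial vector $\mathbf{b}^\delta$ produces a relation

$$\mathbf{A}\mathbf{V}_p=\mathbf{U}\mathbf{B}.$$

The matrices $\mathbf{V}_p\in\mathbb{R}^{n\times p}$ and $\mathbf{U}$ have orthonormal columns, and the first column of $\mathbf{U}$ is $\mathbf{b}^\delta/\|\mathbf{b}^\delta\|$. The matrix $\mathbf{B}$ is lower bidiagonal or upper Hessenberg, respectively. It has size $(p+1)\times p$, or $p\times p$ at breakdown. In the Golub–Kahan case, the columns of $\mathbf{V}_p$ span the Krylov subspace $\mathcal{K}_p(\mathbf{A}^T\mathbf{A},\mathbf{A}^T\mathbf{b}^\delta)\subseteq\operatorname{range}(\mathbf{A}^T)$. With $\mathbf{e}_1=[1,0,\dots,0]^T$ and $\widetilde{\mathbf{b}}^\delta=\|\mathbf{b}^\delta\|\mathbf{e}_1$, we have

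$$\|\mathbf{A}\mathbf{V}_p\mathbf{y}-\mathbf{b}^\delta\|=\|\mathbf{B}\mathbf{y}-\widetilde{\mathbf{b}}^\delta\|\qquad\text{for all }\mathbf{y}\in\mathbb{R}^p. \tag{4}$$

Let $\mathbf{R}\in\mathbb{R}^{p\times p}$ be the triangular factor in a thin QR factorization of $\mathbf{L}\mathbf{V}_p$. As in [7], it is assumed to be nonsingular.

The PIT method applies (3) to $\mathbf{B}$, $\mathbf{R}$, and $\widetilde{\mathbf{b}}^\delta$. It uses constants

$$0<\rho<\tfrac12,\qquad 2\rho<q<1,\qquad \tau>\tau_*:=\frac{1+\rho}{1-2\rho}. \tag{5}$$

These include the choice $\tau=(1+2\rho)/(1-2\rho)$ of [7, Algorithm 1].

**Algorithm 1** (PIT iteration [7]). Choose $\mathbf{y}^{(0)}\in\mathbb{R}^p$. For $k=0,1,\dots$:

1. Set $\mathbf{r}^{(k)}=\widetilde{\mathbf{b}}^\delta-\mathbf{B}\mathbf{y}^{(k)}$. If $\|\mathbf{r}^{(k)}\|\le\tau\delta$, stop and return $k^\delta=k$ and $\mathbf{y}^\delta=\mathbf{y}^{(k)}$.

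2. Set
$$q_k=\max\left\{q,\;2\rho+\frac{(1+\rho)\delta}{\|\mathbf{r}^{(k)}\|}\right\}. \tag{6}$$

3. Find $\mu_k>0$ such that
$$\mathbf{h}^{(k)}=(\mathbf{B}^T\mathbf{B}+\mu_k\mathbf{R}^T\mathbf{R})^{-1}\mathbf{B}^T\mathbf{r}^{(k)} \tag{7}$$
satisfies
$$\|\mathbf{r}^{(k)}-\mathbf{B}\mathbf{h}^{(k)}\|=q_k\|\mathbf{r}^{(k)}\|. \tag{8}$$

4. Set $\mathbf{y}^{(k+1)}=\mathbf{y}^{(k)}+\mathbf{h}^{(k)}$.

The resulting approximation of $\mathbf{x}^\dagger$ is $\mathbf{x}^\delta=\mathbf{V}_p\mathbf{y}^\delta$.

## 3 Convergence analysis of PIT

The structure of $\mathbf{B}$ plays no role in the proof, so $\mathbf{B}$ may be any real matrix with $p$ columns, of any rank. In addition to (5), we assume only that

$$\mathbf{R}\text{ is nonsingular},\qquad \widetilde{\mathbf{b}}\in\operatorname{range}(\mathbf{B}),\qquad \|\widetilde{\mathbf{b}}^\delta-\widetilde{\mathbf{b}}\|\le\delta, \tag{9}$$

where $\widetilde{\mathbf{b}}$ is the noise-free reduced data vector. Remark 5 compares these hypotheses with those of [7].

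Since $\mathbf{r}^{(k)}-\mathbf{B}\mathbf{h}^{(k)}=\mathbf{r}^{(k+1)}$, the rule (8) says that

$$\|\mathbf{r}^{(k+1)}\|=q_k\|\mathbf{r}^{(k)}\|. \tag{10}$$

A step is taken only when $\|\mathbf{r}^{(k)}\|>\tau\delta$. In that case (5) and (6) give

$$q_k\le\theta:=\max\left\{q,\;2\rho+\frac{1+\rho}{\tau}\right\}<1. \tag{11}$$

We first check that the step can always be carried out.

**Lemma 1** *Assume (5) and (9). If $\|\mathbf{r}^{(k)}\|>\tau\delta$, then some $\mu_k>0$ satisfies (7) and (8).*

*Proof* Write $\mathbf{r}=\mathbf{r}^{(k)}$, and let $\mathbf{h}_\mu$ be the vector (7) with parameter $\mu$. The function $\varphi(\mu)=\|\mathbf{r}-\mathbf{B}\mathbf{h}_\mu\|$ is continuous on $(0,\infty)$. Since $\mathbf{R}$ is nonsingular, $\mathbf{h}_\mu\to\mathbf{0}$ and $\varphi(\mu)\to\|\mathbf{r}\|$ as $\mu\to\infty$.

The vector $\mathbf{h}_\mu$ minimizes $\|\mathbf{r}-\mathbf{B}\mathbf{h}\|^2+\mu\|\mathbf{R}\mathbf{h}\|^2$. Comparing it with $\mathbf{h}=\mathbf{y}-\mathbf{y}^{(k)}$, where $\mathbf{B}\mathbf{y}=\widetilde{\mathbf{b}}$, we get

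$$\varphi(\mu)^2\le\delta^2+\mu\|\mathbf{R}(\mathbf{y}-\mathbf{y}^{(k)})\|^2.$$

Hence $\limsup_{\mu\to0}\varphi(\mu)\le\delta$. By (6) and (11), $\delta<q_k\|\mathbf{r}\|<\|\mathbf{r}\|$, so $\varphi$ attains the value $q_k\|\mathbf{r}\|$. □

Next, define

$$\mathbf{M}=\mathbf{B}\mathbf{R}^{-1},\qquad \mathbf{G}=\mathbf{R}^{-1}\mathbf{M}^\dagger,\qquad \mathbf{y}^*=\mathbf{y}^{(0)}+\mathbf{G}(\widetilde{\mathbf{b}}-\mathbf{B}\mathbf{y}^{(0)}). \tag{12}$$

The substitution $\mathbf{w}=\mathbf{R}(\mathbf{y}-\mathbf{y}^{(0)})$ turns $\mathbf{B}\mathbf{y}=\widetilde{\mathbf{b}}$ into the consistent system $\mathbf{M}\mathbf{w}=\widetilde{\mathbf{b}}-\mathbf{B}\mathbf{y}^{(0)}$, whose solution of minimal norm is given by $\mathbf{M}^\dagger$. Thus $\mathbf{y}^*$ is the solution of $\mathbf{B}\mathbf{y}=\widetilde{\mathbf{b}}$ that minimizes $\|\mathbf{R}(\mathbf{y}-\mathbf{y}^{(0)})\|$.

**Proposition 2** *Assume (9). For any positive parameters $\mu_k$ in (7), every iterate satisfies*

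$$\mathbf{y}^{(k)}-\mathbf{y}^*=\mathbf{G}(\mathbf{B}\mathbf{y}^{(k)}-\widetilde{\mathbf{b}}),\qquad\text{and hence}\qquad \|\mathbf{y}^{(k)}-\mathbf{y}^*\|\le\|\mathbf{G}\|\left(\|\mathbf{r}^{(k)}\|+\delta\right). \tag{13}$$

*Proof* By (7), $\mu_j\mathbf{R}^T\mathbf{R}\mathbf{h}^{(j)}=\mathbf{B}^T\mathbf{r}^{(j+1)}$, that is, $\mathbf{R}\mathbf{h}^{(j)}=\mu_j^{-1}\mathbf{M}^T\mathbf{r}^{(j+1)}$. Summing over $j<k$ shows that $\mathbf{R}(\mathbf{y}^{(k)}-\mathbf{y}^{(0)})$ lies in $\operatorname{range}(\mathbf{M}^T)$, on which $\mathbf{M}^\dagger\mathbf{M}$ is the identity. Therefore

$$\mathbf{y}^{(k)}-\mathbf{y}^{(0)}=\mathbf{R}^{-1}\mathbf{M}^\dagger\mathbf{M}\mathbf{R}(\mathbf{y}^{(k)}-\mathbf{y}^{(0)})=\mathbf{G}\mathbf{B}(\mathbf{y}^{(k)}-\mathbf{y}^{(0)}).$$

Subtracting $\mathbf{y}^*-\mathbf{y}^{(0)}=\mathbf{G}(\widetilde{\mathbf{b}}-\mathbf{B}\mathbf{y}^{(0)})$ gives the identity. The inequality follows from $\mathbf{B}\mathbf{y}^{(k)}-\widetilde{\mathbf{b}}=(\widetilde{\mathbf{b}}^\delta-\widetilde{\mathbf{b}})-\mathbf{r}^{(k)}$. □

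We can now prove Theorems 4 and 5 of [7], in that order, each with an explicit limit and a rate.

**Theorem 3** *Assume (5) and (9) with $\delta=0$, and let $\mathbf{B}\mathbf{y}^{(0)}\ne\widetilde{\mathbf{b}}$. Then Algorithm 1 generates an infinite sequence, which converges to the solution $\mathbf{y}^*$ of $\mathbf{B}\mathbf{y}=\widetilde{\mathbf{b}}$ given by (12). Moreover,*

$$\|\mathbf{y}^{(k)}-\mathbf{y}^*\|\le q^k\,\|\mathbf{G}\|\,\|\mathbf{r}^{(0)}\|,\qquad k=0,1,\dots.$$

*Proof* Since $\delta=0$ and $q>2\rho$, we have $q_k=q$. By Lemma 1, (10), and induction, every iterate is defined and $\|\mathbf{r}^{(k)}\|=q^k\|\mathbf{r}^{(0)}\|>0$. Now apply (13). □

**Theorem 4** *Fix $\mathbf{B}$, $\mathbf{R}$, $\widetilde{\mathbf{b}}$, $\mathbf{y}^{(0)}$, and constants satisfying (5). For each $\delta>0$, let $\widetilde{\mathbf{b}}^\delta$ be such that (9) holds. Then Algorithm 1 stops after finitely many steps, and*

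$$\|\mathbf{y}^\delta-\mathbf{y}^*\|\le(1+\tau)\,\|\mathbf{G}\|\,\delta.$$

*In particular, $\mathbf{y}^\delta$ converges to the solution $\mathbf{y}^*$ of $\mathbf{B}\mathbf{y}=\widetilde{\mathbf{b}}$ as $\delta\to0$.*

*Proof* By Lemma 1, (10), and (11), the iterates are defined and satisfy $\|\mathbf{r}^{(k)}\|\le\theta^k\|\mathbf{r}^{(0)}\|$ until the algorithm stops. It must stop, because $\theta<1$ and $\tau\delta>0$. Apply (13) with $k=k^\delta$, for which $\|\mathbf{r}^{(k)}\|\le\tau\delta$. Neither $\mathbf{G}$ nor $\mathbf{y}^*$ depends on $\delta$. □

This completes the proof of the two theorems.

**Remark 5** Conditions (5) and (9) entail no loss of generality compared with [7].

(i) The first and third conditions in (9) are assumed in [7]. The second follows from the standing assumption of [7, Section 2] that the discrepancy principle can be met in the solution subspace. Indeed, that assumption gives $\operatorname{dist}(\widetilde{\mathbf{b}},\operatorname{range}(\mathbf{B}))\le(1+\tau)\delta$, and the two theorems have $\delta=0$ and $\delta\to0$, respectively. The second condition is also necessary, since both theorems assert that the limit solves $\mathbf{B}\mathbf{y}=\widetilde{\mathbf{b}}$. (The right-hand side printed as $\mathbf{b}$ in [7, Theorem 5] must be $\widetilde{\mathbf{b}}$, for reasons of dimension.) We do not use the additional hypothesis [7, eq. (18)] on the GSVD.

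(ii) The value of $\tau$ is irrelevant when $\delta=0$. In Theorem 4, the range $\tau>\tau_*$ cannot be enlarged. If $\|\mathbf{r}^{(k)}\|>\tau_*\delta$, then (6) and (10) give

$$\|\mathbf{r}^{(k+1)}\|>(2\rho\tau_*+1+\rho)\,\delta=\tau_*\delta.$$

Hence, when $\tau\le\tau_*$, $\mathbf{B}\mathbf{y}^{(0)}\neq\widetilde{\mathbf{b}}$, and $\delta$ is small, the stopping criterion is never met. The values used in the algorithm and in the experiments of [7] satisfy (5). The value $(2-\rho)/(2+\rho)$ displayed in [7, Section 2] conflicts with the requirement $\tau>1$ made in that paper, and we regard it as a misprint.

Like their counterparts in [7], Theorems 3 and 4 keep $\mathbf{B}$ fixed. In computations, $\mathbf{B}$ is built from $\mathbf{b}^\delta$ and changes with the noise. The same reasoning handles this situation when the subspace admits a residual of norm at most $\delta$.

**Corollary 6** *Let $\mathbf{b}\in\operatorname{range}(\mathbf{A})$ and $\delta>0$, and assume (2) and (5). Let $\mathbf{B}$, $\mathbf{R}$, and $\widetilde{\mathbf{b}}^\delta$ be obtained as in Section 2, either by the Golub–Kahan process or, if $\mathbf{A}$ is nonsingular, by the Arnoldi process. Suppose that $\mathbf{R}$ is nonsingular and that $\min_{\mathbf{y}}\|\mathbf{B}\mathbf{y}-\widetilde{\mathbf{b}}^\delta\|\le\delta$. Then, for every $\mathbf{y}^{(0)}$, Algorithm 1 stops after finitely many steps, and*

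$$\|\mathbf{x}^\delta-\mathbf{x}^\dagger\|\le(1+\tau)\,\|\mathbf{A}^\dagger\|\,\delta.$$

*Proof* Condition (9) holds if we take $\widetilde{\mathbf{b}}$ to be the orthogonal projection of $\widetilde{\mathbf{b}}^\delta$ onto $\operatorname{range}(\mathbf{B})$. The algorithm therefore stops, as in the proof of Theorem 4. By (2) and (4), $\|\mathbf{A}\mathbf{x}^\delta-\mathbf{b}\|\le(1+\tau)\delta$. In both cases $\mathbf{x}^\delta\in\operatorname{range}(\mathbf{A}^T)$, so $\mathbf{x}^\delta-\mathbf{x}^\dagger=\mathbf{A}^\dagger(\mathbf{A}\mathbf{x}^\delta-\mathbf{b})$. □

## 4 An example

The following example shows how the limit depends on $\mathbf{y}^{(0)}$, and that the bound of Theorem 3 can be attained. Let $\delta=0$ and

$$\mathbf{B}=\begin{bmatrix}1&1\\0&0\\0&0\end{bmatrix},\qquad \mathbf{R}=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad \widetilde{\mathbf{b}}=\mathbf{e}_1,\qquad\text{so that}\qquad \mathbf{G}=\frac15\begin{bmatrix}4&0&0\\1&0&0\end{bmatrix}.$$

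Then $\mathbf{r}^{(0)}=s\,\mathbf{e}_1$ with $s=1-y^{(0)}_1-y^{(0)}_2$, which we assume to be nonzero. A step with parameter $\mu$ multiplies the residual by $\mu/(\mu+5/4)$, so (8) gives $\mu_k=5q/(4-4q)$ for all $k$. It follows that

$$\mathbf{y}^{(k)}=\mathbf{y}^{(0)}+(1-q^k)\,\frac{s}{5}\begin{bmatrix}4\\1\end{bmatrix},\qquad \mathbf{y}^*=\mathbf{y}^{(0)}+\frac{s}{5}\begin{bmatrix}4\\1\end{bmatrix}.$$

Thus $\|\mathbf{y}^{(k)}-\mathbf{y}^*\|=q^k|s|\sqrt{17}/5=q^k\|\mathbf{G}\|\,\|\mathbf{r}^{(0)}\|$ for every $k$.

## 5 Conclusion

The PIT method uses the same matrix to compute corrections and residuals, so its parameter rule forces the residuals to decay geometrically. Under (5) and (9), one linear identity turns this decay into both convergence theorems of [7], with error $O(q^k)$ for exact data and $O(\delta)$ for noisy data.

The constants $\|\mathbf{G}\|$ and $\|\mathbf{A}^\dagger\|$ may be large for ill-conditioned problems, and the pseudoinverse is unbounded for operators with nonclosed range. The argument therefore does not replace the Hilbert space analyses in [4, 5, 9]. It shows that the finite-dimensional theorems of [7] do not require them.
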